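# Beyond the Mean: The Price of Delayed, Aggregated Anonymous Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandits with delayed, aggregated anonymous feedback, the player sees only the sum of the rewards that arrive in each round. This is known to cost only an additive regret term when arms are ranked by their means and the expected delay has a known bound $d$. We determine what such feedback reveals about entire reward distributions. The delay distribution is unknown, and beyond the bound $d$ we assume only that no positive delay has probability above $1/4$.

At the parametric rate, the feedback determines the reward distributions up to a common positive affine map. Every Lipschitz expected utility can therefore be maximized with regret $\tilde O(\sqrt{KT}+Kd)$. The remaining ambiguity is expensive. At long horizons, the minimax rate for estimating one reward distribution is $\tilde\Theta((d/T)^{1/3})$, and the minimax regret for conditional value at risk is $\tilde\Theta(\sqrt{KT}+d^{1/3}T^{2/3})$. The second term becomes $d^{2/5}T^{3/5}$ under a second moment bound and $\sqrt{dT}$ for bounded delays.

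## 1 Introduction

An advertiser who sees only the revenue of each period cannot trace a purchase to the advert that caused it. Purchases that fall in the same period are also merged into one number. Pike-Burke et al. (2018) modelled this as the multi-armed bandit with delayed, aggregated anonymous feedback (MABDAAF), and asked what the lost information costs. With $K$ arms, horizon $T$ and expected delay at most $d$, they obtained regret $\tilde O(\sqrt{KT}+Kd)$. The leading term is that of an ordinary bandit.

Their result concerns the mean, which is special because moving rewards between rounds preserves their total. Other features of a distribution are not preserved. A revenue of 100 may be one large order or two small ones, and this matters to a player with a concave utility or a risk criterion such as conditional value at risk (CVaR). For such a player, even pulling one arm forever produces samples from the wrong distribution. The distortion depends on the unknown delay distribution and does not shrink with longer blocks of play.

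We show that the cost of this distortion depends on the objective. The table gives worst case regret, up to logarithmic factors, for $T\ge\max\{d^4,Kd^2\}$.

| Objective | $\mathbb E[\tau]\le d$ | $\mathbb E[\tau^2]\le d^2$ | $\tau\le d$ |
|---|---|---|---|
| Mean (Pike-Burke et al., 2018) | $\sqrt{KT}$ | $\sqrt{KT}$ | $\sqrt{KT}$ |
| Lipschitz expected utility (Theorem 3) | $\sqrt{KT}$ | $\sqrt{KT}$ | $\sqrt{KT}$ |
| CVaR at any level (Theorems 5 and 6) | $\sqrt{KT}+d^{1/3}T^{2/3}$ | $\sqrt{KT}+d^{2/5}T^{3/5}$ | $\sqrt{KT}+\sqrt{dT}$ |

The upper bounds in the last row hold for every objective that is Lipschitz in Wasserstein distance, and the lower bounds match them. Thus aggregation changes the exponent of $T$ even when the expected delay is at most one round. The extra terms disappear if rewards are observed individually, even without labels, or if the delay distribution is known.

### 1.1 Our Techniques and Results

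Aggregation passes the characteristic function of the reward through an unknown analytic map $g$, which is determined by the delay distribution. We prove that $g$ is stably invertible and learn about it in two ways.

The first is a *probe*, which switches at random between two arms and correlates the switches with later observations. A weak difference between the arms gives a poor estimate of $g$. However, similar arms are distorted in similar ways, so a poor estimate suffices to compare them. The two effects cancel, and differences between arms are recovered at the parametric rate, up to one positive scale factor. Expected utility rankings do not depend on that factor.

The second is a conservation law: a reward that arrives now cannot arrive in another round. This produces weak correlations over time, from which we obtain a differential equation for $g^{-1}$. It determines the distributions themselves, but at a slower rate. Our lower bound shows that the slower rate is unavoidable.

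### 1.2 Related Work

Joulani et al. (2013) and Lancewicki et al. (2021) prove additive delay penalties for labelled feedback. Following Pike-Burke et al. (2018), anonymous feedback has been studied with rewards spread over several rounds (Garg and Akash, 2019), without knowledge of the delay (Wang et al., 2021), and with adversarial losses (Cesa-Bianchi et al., 2018). These papers all consider total reward or loss. We take the model and the bridge period from Pike-Burke et al., and phased elimination from Auer and Ortner (2010).

Risk-aware bandits have been studied with individually observed rewards (Sani et al., 2012; Galichet et al., 2013; Cassel et al., 2018; Dey et al., 2026). Prashanth and Bhat (2022) treat risk measures through their Wasserstein continuity. We know of no earlier regret bound in MABDAAF for an objective other than the mean.

Recovering a distribution from random sums is called decompounding. Buchmann and Grübel (2003) and Bøgsted and Pitts (2010) invert the generating function of the number of summands, for independent observations and a known count distribution. Here the observations are dependent and that distribution is unknown. Correlating an output with a random input is classical in system identification (Lee and Schetzen, 1965). Covariances have also been used to infer service times in infinite-server queues (Goldenshluger, 2016).

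### 1.3 Organization

Section 2 defines the problem, Section 3 gives the algorithm, and Section 4 derives the regret bounds. The appendices contain the remaining proofs.

## 2 Problem Definition

There are $2\le K\le T$ arms. Arm $j$ has an arbitrary reward distribution $F_j$ on $[0,1]$, with mean $\mu_j$. We identify a distribution with its distribution function. In round $t$ the player chooses an arm $J_t$, which generates a fresh reward $R_t\sim F_{J_t}$ and an independent delay $\tau_t$. The delays are i.i.d., with unknown probabilities $p_k=\mathbb P(\tau=k)$ for $k\ge0$. The player observes only
$$X_t=\sum_{s\le t}R_s\,\mathbb I\{s+\tau_s=t\}.$$

**Regret definition.** Given a known objective $U$, let $\Delta_j=\max_iU(F_i)-U(F_j)$ and $\mathfrak R_T=\sum_{t\le T}\Delta_{J_t}$. We call $U$ *Lipschitz* if $|U(F)-U(F')|\le\|F-F'\|_1$. Norms of distribution functions are taken on $[0,1]$, so the right side is the Wasserstein distance. The main examples are:

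- An *expected utility* $U(F)=\int u\,dF$, where $u$ is 1-Lipschitz.
- $\mathrm{CVaR}_\alpha(F)=\alpha^{-1}\int_0^1(\alpha-F(x))_+\,dx$, the mean of the worst fraction $\alpha\in(0,1)$ of outcomes. It is Lipschitz after multiplication by $\alpha$.

**Assumptions on delay distribution.** Both assumptions are in force throughout.

**Assumption 1.** The player knows $d\ge1$ and $r\in[1,\infty]$ such that $(\mathbb E[\tau^r])^{1/r}\le d$. For $r=\infty$ this means $\tau\le d$.

**Assumption 2.** $p_k\le1/4$ for every $k\ge1$.

The mass $p_0$ is unrestricted. Assumption 2 holds for zero delay, for all geometric distributions on $\{0,1,\dots\}$, and for uniform distributions on at least four values.

Set $\gamma=1/(2+1/r)$, which equals $1/3$, $2/5$ and $1/2$ for $r=1,2,\infty$. The symbols $c$, $O$ and $\lesssim$ refer to absolute constants, except in the lower bound, where they may depend on $\alpha$. The symbols $\tilde O$ and $\tilde\Theta$ also hide powers of $\log T$.

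## 3 Our Algorithm

Define
$$a_j(\omega)=\int e^{\mathrm i\omega x}\,dF_j(x)-1,\qquad g(a)=\prod_{k\ge0}(1+p_ka),\qquad G_j(\omega)=g(a_j(\omega)).$$
The number $a_j(\omega)$ lies in the disc $\mathbb D=\{a:|1+a|\le1\}$. If arm $j$ has been played forever, independence of the plays shows that $Y_t=e^{\mathrm i\omega X_t}$ has mean $G_j(\omega)$.

**Algorithm overview.** We use frequencies in $W=\{\pi k/T:0\le k\le T^2\}$. Every experiment consists of $L=\lceil C_0\log T\rceil$ identical *runs*, where $C_0$ is a large absolute constant. The estimate of a statistic is its median over the runs, taken separately in real and imaginary parts.

Each statistic has a *target* and a *tolerance*. A *model* consists of reward distributions and a delay distribution satisfying Assumptions 1 and 2. It is *plausible* if each estimate from the current phase differs from the model's target by less than $C_0$ times the tolerance. Tolerances involving the mean are evaluated in that model.

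**Algorithm 1.** Start with all arms in the active set $\mathcal A$. Perform the following phase for $n=2,4,8,\dots$ until round $T$. If only one arm remains, play it to the end.

*Step 1: Play arms.* For each $j\in\mathcal A$, use runs of $n$ plays of $j$. Record the averages of $X_t$ and of $Y_t$ for $\omega\in W$. The targets are $\mu_j$ and $G_j(\omega)$, with tolerance
$$w_n=n^{-1/2}+(d+L)/n.$$

*Step 2: Probe.* Using the estimates $\hat G$ from Step 1, choose $i,j\in\mathcal A$ and $\omega\in W$ to maximize $|\hat G_i(\omega)|\,|\hat G_i(\omega)-\hat G_j(\omega)|$, with $|\hat G_i(\omega)|\ge|\hat G_j(\omega)|$. Use runs of $2n$ rounds. In each round draw a fair sign $\sigma_t$. If it is positive, play $i$. Otherwise play $j$ with probability $c_0$, a small absolute constant, and $i$ with probability $1-c_0$.

Put $b=c_0(a_i(\omega)-a_j(\omega))/2$ and $a=a_i(\omega)-b$. Record $n^{-1}\sum_{t\le n}Y_t$ and, for $0\le k\le n$, $n^{-1}\sum_{t\le n}\sigma_tY_{t+k}$. The tolerance is $w_n$, and the targets are
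$$g(a)\qquad\text{and}\qquad D_k=b\,p_k\prod_{l\ne k}(1+p_la).\tag{1}$$

*Step 3: Anchor (omitted for expected utilities).* Put
$$N=n|\mathcal A|,\qquad \varepsilon=(d/N)^\gamma,\qquad m=\lceil N\varepsilon^2\rceil,\qquad v_N=\varepsilon+\frac{\varepsilon m+L}{\sqrt N}.$$
Skip this step if $\varepsilon>1/4$. Otherwise $m\le2N\varepsilon^2\le N/8$. Choose two active arms, the *anchors*, that are farthest apart in $\|\cdot\|_1$ under some model plausible for Steps 1 and 2. For each anchor, use runs of $m+N$ plays and discard the first $m$ observations as a bridge period.

On the integers modulo $N$, let $\kappa(k)$ be $1$ if $k$ is at distance $1,\dots,m$ from zero, $-1$ at distance $m+1,\dots,2m$, and $0$ otherwise. Omitting the anchor's index, record the following for $\omega\in W$.

| Statistic | Target | Tolerance |
|---|---|---|
| $N^{-1}\sum_tY_t$ | $G(\omega)$ | $v_N$ |
| $N^{-1}\sum_tX_t$ | $\mu$ | $v_N\sqrt\mu+v_N^2$ |
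| $N^{-1}\sum_{s,t}\kappa(t-s)Y_sX_t$ | $\mu Q(\omega)$ | $\sqrt{1+\omega}\,(\mu v_N+v_N^2)$ |

Here
$$Q(\omega)=g(a(\omega))-(1+a(\omega))\,g'(a(\omega)).\tag{2}$$

*Step 4: Eliminate.* Keep an arm if it maximizes $U$ over $\mathcal A$ in some plausible model.

If no model is plausible, the algorithm chooses arbitrary anchors and keeps all active arms.

## 4 Regret Analysis

**Lemma 1.** *With probability at least $1-1/T$, the true model is plausible in every completed phase.*

The proof is in Appendix B. On this event an optimal arm is never eliminated. The complementary event contributes at most $1$ to the expected regret.

### 4.1 Expected Utilities

**Estimation of error bounds.** The probe determines the arms up to a common positive affine map.

**Proposition 2.** *Let $(p,F)$ and $(\tilde p,\tilde F)$ be plausible for Steps 1 and 2. There is $\lambda\in[c,1/c]$ such that, for all $i,j\in\mathcal A$,*
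$$\|(\tilde F_i-\tilde F_j)-\lambda(F_i-F_j)\|_2\lesssim w_n.$$

The proof is in Appendix C.

**Regret bounds.**

**Theorem 3.** *For every expected utility, Algorithm 1 satisfies*
$$\mathbb E[\mathfrak R_T]\lesssim\sum_{j:\Delta_j>0}\Big(\frac{\log T}{\Delta_j}+(d+\log T)\log T\Big)$$
*and*
$$\mathbb E[\mathfrak R_T]\lesssim\sqrt{KT\log T}+K(d+\log T)\log T.$$

*Proof.* Work on the event of Lemma 1, and let $j^*$ be optimal. If $j$ survives phase $n$, then for some plausible model
$$0\ge U(\tilde F_{j^*})-U(\tilde F_j)=-\int_0^1u'(\tilde F_{j^*}-\tilde F_j)\,dx=\lambda\Delta_j+O(w_n).$$
Hence $\Delta_j\lesssim w_n$, so $n\lesssim\Delta_j^{-2}+(d+L)/\Delta_j$. An arm is played at most $3Ln$ times in phase $n$, and summing over the doubling phases gives the first bound. For the second, use this count for gaps above $\sqrt{KL/T}$. The other arms contribute at most $\sqrt{KLT}$. $\square$

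**Remark.** The theorem also covers the mean–variance objective $\mu-\vartheta\,\mathbb V(R)$, with constants depending on $\vartheta$. The gap between arms $i$ and $j$ is their expected utility gap for $u(x)=x-\vartheta x^2+\vartheta(\mu_i+\mu_j)x$, and plausible models agree on the means to within $O(w_n)$.

### 4.2 Lipschitz Objectives

**Estimation of error bounds.** The anchors remove the affine ambiguity.

**Proposition 4.** *If two models are plausible for the Step 3 statistics of an anchor, their reward distributions for that arm satisfy $\|F-\tilde F\|_1\lesssim L^7v_N$.*

The proof is in Appendix D.

**Regret bounds.**

**Theorem 5.** *For every Lipschitz objective and $T\ge d^4$, Algorithm 1 satisfies*
$$\mathbb E[\mathfrak R_T]=\tilde O\big(\sqrt{KT}+Kd+d^\gamma T^{1-\gamma}\big).$$

*Proof.* Work on the event of Lemma 1, and consider a completed phase with anchors $i,j$. Apply Proposition 2 to the true model and the model used to select the anchors. For every active arm $k$, it gives
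$$\|F_k-F_i\|_1\lesssim\|F_j-F_i\|_1+w_n.$$
Now compare the true model with any plausible model. Propositions 2 and 4 give $|\lambda-1|\,\|F_j-F_i\|_1\lesssim w_n+L^7v_N$. Therefore
$$\|\tilde F_k-F_k\|_1\le\|\tilde F_i-F_i\|_1+|\lambda-1|\,\|F_k-F_i\|_1+O(w_n)\lesssim w_n+L^7v_N.$$
Every surviving arm has a gap of at most this order. If Step 3 was skipped, all gaps are at most $1<4\varepsilon$.

The next phase has $O(LN)$ rounds. In either case its regret is
$$\tilde O\big(\sqrt{KN}+Kd+d^\gamma N^{1-\gamma}+d^{3\gamma}N^{3/2-3\gamma}\big).$$
Each term is nondecreasing in $N$, and $N\le T$. At $N=T$, the ratio of the fourth term to the third is $(d/T)^{2\gamma}\sqrt T\le1$. There are $O(\log T)$ phases, and the first costs $O(KL)$. $\square$

**Remark.** If $p$ is known, we can restrict to models with $\tilde p=p$. Step 1, together with (3) and Lemma 8 below, then gives $\|\tilde F_j-F_j\|_2\lesssim w_n$. If instead rewards are observed individually without labels, their empirical distribution in a run has expected error $O(w_n)$. In both cases elimination achieves $\tilde O(\sqrt{KT}+Kd)$ for every Lipschitz objective.

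### 4.3 Lower Bound

**Theorem 6.** *Fix $\alpha\in(0,1)$, let $U=\mathrm{CVaR}_\alpha$, and let $T\ge d^4$. For every algorithm there is an instance satisfying Assumptions 1 and 2 on which*
$$\mathbb E[\mathfrak R_T]\gtrsim\sqrt{KT}+\frac{d^\gamma T^{1-\gamma}}{\log T}.$$

The proof, in Appendix E, compares an instance with no delay to one in which a fraction $\varepsilon$ of rewards is scattered over $m$ rounds. Their reward distributions differ by order $\varepsilon$, but distinguishing them takes order $m/\varepsilon^2$ rounds.

**Corollary 7.** *For $T\ge\max\{d^4,Kd^2\}$, the minimax regret for $\mathrm{CVaR}_\alpha$ is $\tilde\Theta(\sqrt{KT}+d^\gamma T^{1-\gamma})$. For $T\ge d^4$, the minimax Wasserstein risk of estimating a reward distribution from $T$ plays of one arm is $\tilde\Theta((d/T)^\gamma)$.*

*Proof.* The first claim combines Theorems 5 and 6. For the second, collect the Step 3 statistics with $N=\lfloor T/(2L)\rfloor$, output a plausible distribution, and apply Proposition 4. The upper bound is trivial if $N=0$ or $\varepsilon>1/4$. For the lower bound, arm 1 has distributions at distance $\gtrsim(d/T)^\gamma/\log T$ in the two instances of Appendix E. The laws of the observations are within $1/2$ in total variation. $\square$

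## 5 Conclusion

A bound on the expected delay is enough to compare arms by any Lipschitz expected utility at the usual rate. It is not enough to learn their distributions at that rate, and for CVaR the loss is polynomial in the horizon.

Our algorithm searches over plausible models, and we do not claim that it is computationally efficient. An efficient version, the removal of Assumption 2, and the sharp rates for arm-dependent delays remain open.

# Appendix

## A Preliminaries

### A.1 Useful Results

*Efron–Stein inequality* (Boucheron et al., 2013, Theorem 3.1). Let $S$ be a square integrable function of independent variables, and let $S_l$ not depend on the $l$th variable. Then $\mathbb V(S)\le\sum_l\mathbb E|S-S_l|^2$. The countable, complex-valued version follows by taking limits and separating real and imaginary parts.

*Beurling's estimate with the two-constants theorem* (Ahlfors, 1973, Chapter 3). Suppose $f$ is analytic with $|f|\le1$ on the disc $|y-y_0|\le s$. If $|f|\le\xi<1$ on a curve joining $y_0$ to the boundary, then $|f(y)|\le\xi^{1-2\sqrt{|y-y_0|/s}}$.

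*Parseval's identity.* Let $V$ be the distribution function of a signed measure on $[0,1]$ with total mass zero and total variation $O(1)$. Then $\int_0^1V(x)\sin(\pi lx)\,dx=(\pi l)^{-1}\int\cos(\pi lx)\,dV(x)$, so
$$\|V\|_1^2\le\|V\|_2^2\lesssim\sum_{l=1}^T\frac1{l^2}\Big|\int e^{\mathrm i\pi lx}\,dV(x)\Big|^2+\frac1T.\tag{3}$$

### A.2 The Aggregation Map

All logarithms and arguments of complex numbers are principal. If $a\in\mathbb D$ and $p_k\le1/4$, then
$$\tfrac12\le2^{-4p_k}\le|1+p_ka|\le1,\qquad|\arg(1+p_ka)|\le\arcsin\frac{p_k}{1-p_k}\le\frac{1.02\,p_k}{1-p_k}\le1.36\,p_k.\tag{4}$$
Also, $g(0)=g'(0)=1$, $|g(x)|\le e^{|x|}$ on $\mathbb C$, and $|g|,|g'|\le1$ on $\mathbb D$.

**Lemma 8.** *There are a fixed disc $\mathbb D^+\subset\{|x|\le3\}$ containing $\mathbb D$ in its interior and an absolute constant $\rho>0$ with the following properties. On $\mathbb D^+$ we have $\operatorname{Re}g'\ge c$ and $|g(x)-g(x')|\ge c|x-x'|$. The inverse $\varphi$ of $g|_{\mathbb D^+}$ is analytic on the $2\rho$-neighbourhood of $g(\mathbb D)$.*

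*Proof.* Let $p_*=p_{k_*}$ be a largest atom. All other atoms are at most $1/4$. For $a\in\mathbb D$,
$$g'(a)=\Big[\prod_{k\ne k_*}(1+p_ka)\Big]\Big[p_*+\sum_{k\ne k_*}p_k\frac{1+p_*a}{1+p_ka}\Big].$$
By (4) and $1-p_k\ge1-p_*$, the first bracket has modulus at least $1/16$ and argument at most $1.02$ in absolute value.

The fraction maps $\mathbb D$ onto the disc with real diameter $[(1-2p_*)/(1-2p_k),\,1]$. Hence the second bracket lies in a disc with diameter $[x_0,1]$. If $p_*\le1/2$, then $x_0\ge1-2p_*+2p_*^2\ge1/2$. Otherwise $x_0\ge p_*-(1-p_*)(4p_*-2)\ge7/16$. This bracket therefore has modulus at least $7/16$ and argument at most $\arcsin(9/23)<0.41$ in absolute value.

Since $1.43<\pi/2$, we get $\operatorname{Re}g'\ge c$ on $\mathbb D$. As $g''$ is uniformly bounded on bounded sets, this extends to a slightly larger disc with a smaller $c$. Integrating along segments gives $|g(x)-g(x')|\ge c|x-x'|$, as in the Noshiro–Warschawski criterion. This bound and the open mapping theorem give the last claim. $\square$

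**Lemma 9.** *On any bounded subset of $\ell^1$, the map $z\mapsto\prod_k(1+z_k)e^{-z_k}$ is Lipschitz in $\|\cdot\|_\infty$. So is $z\mapsto\sum_k(\log(1+z_k)-z_k)$, restricted to sequences with $\operatorname{Re}(1+z_k)\ge1/3$ for all $k$.*

*Proof.* In both cases the $k$th partial derivative is $O(|z_k|)$, so the gradient is bounded in $\ell^1$. Integrate along a segment. $\square$

## B High Probability Bounds

*Proof of Lemma 1.* Consider a run starting in round $t_0$ with bridge length $m$, where $m=0$ in Steps 1 and 2. The number of earlier plays arriving after the bridge is $\sum_{s<t_0}\mathbb I\{s+\tau_s\ge t_0+m\}$. For fixed $t_0$ and $m$, this is a sum of independent Bernoulli variables with mean at most $\mathbb E(\tau-m)_+$. By Chernoff's bound, outside an event of probability $2T^2e^{-L}$ it is at most
$$Z=2\,\mathbb E(\tau-m)_++L$$
for all $t_0,m\le T$. In Steps 1 and 2, $Z\le2d+L$. In Step 3 we have $m\ge d\varepsilon^{-1/r}$, so Assumption 1 gives $\mathbb P(\tau>m)\le\varepsilon$ and $Z\le2\varepsilon m+L$.

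Condition on everything generated before a run, including pending rewards, and suppose this count is at most $Z$. We show below that each statistic has expected error at most a constant times its tolerance. By Markov's inequality, its error is then less than $C_0/2$ tolerances with conditional probability at least $3/4$. By the Azuma–Hoeffding inequality, the probability that all counts are at most $Z$ and the median fails is at most $e^{-L/8}$. A union bound over polynomially many statistics proves the lemma.

Let $X^0$ contain only the rewards generated in the run. Form the stationary process $X^*$ by adding the arrivals from an independent infinite past in which the same rule was played. The number $z^*$ of these extra arrivals after the bridge satisfies $\mathbb E[(z^*)^2]\lesssim Z^2$.

**Steps 1 and 2.** On $X^*$ the statistics are unbiased. For (1), conditioning on $\sigma_t=\pm1$ replaces the factor $1+p_ka$ in $\mathbb E[Y^*_{t+k}]$ by $1+p_k(a\pm b)$.

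Deleting one play, together with its sign, changes an unnormalized statistic by $O(1)$. It has no effect unless the play is made in the run or arrives in it, and the expected number of such plays is $O(n)$. By Efron–Stein, the normalized statistic has variance $O(1/n)$. Replacing $X^*$ by $X$ changes it by $O((Z+z^*)/n)$. The expected error is therefore $O(w_n)$.

**Step 3.** The same argument gives errors $O(N^{-1/2}+Z/N)$ and $O(\sqrt{\mu/N}+Z/N)$ for the first two statistics, as required. It remains to treat $S=\sum_{s,t}\kappa(t-s)Y_sX_t$.

*Bias.* A play arriving in round $k\ne0$ does not contribute to round $0$. Summing over plays gives
$$\operatorname{Cov}(Y^*_0,X^*_k)=-\mu a\sum_lp_lp_{l+k}\prod_{l'\ne l}(1+p_{l'}a),$$
where $a=a(\omega)$ and $p_l=0$ for $l<0$. The sum over $k\ne0$ is
$$-\mu a\sum_lp_l(1-p_l)\prod_{l'\ne l}(1+p_{l'}a)=\mu Q(\omega).\tag{5}$$
The $k$th covariance has modulus at most $2\mu\,\mathbb P(\tau-\tau'=k)$, where $\tau'$ is an independent delay. Since $\kappa$ sums to zero, the value $S^*$ of $S$ on $X^*$ satisfies
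$$\frac{\mathbb E[S^*]}N=\sum_{0<|k|<N}\Big(1-\frac{|k|}N\Big)\kappa(k)\operatorname{Cov}(Y_0^*,X_k^*)=\mu Q(\omega)+O\big(\mu(m/N+\varepsilon)\big).$$

*Variance.* Write $(\kappa X)_t=\sum_s\kappa(t-s)X_s$. Since $\kappa(0)=0$, adding a reward $x$ in round $t$ changes $S$ by
$$Y_t(e^{\mathrm i\omega x}-1)(\kappa X)_t+x(\kappa Y)_t.\tag{6}$$
Both $(\kappa X^*)_t$ and $(\kappa Y^*)_t$ have mean zero. Using $x^2\le x$ and $|e^{\mathrm i\omega x}-1|^2\le2\omega x$, Efron–Stein bounds their second moments by $O(m\mu)$ and $O(m\omega\mu)$. The same bounds hold after any one play is deleted.

The deleted play's reward and delay are independent of each other and of the remaining process. The expected number of arrivals in the recorded rounds is $N$. Hence (6) and Efron–Stein give $\mathbb V(S^*)\lesssim Nm\omega\mu^2$.

*Earlier plays.* Each of $X$ and $X^*$ is obtained from $X^0$ by adding rewards that are independent of $X^0$. Moreover,
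$$\mathbb E|(\kappa X^0)_t|+\mathbb E|(\kappa Y^0)_t|\lesssim\sqrt{m(1+\omega)\mu}+Z.$$
Add the rewards one at a time using (6). Each addition changes $(\kappa X)_t$ and $(\kappa Y)_t$ by $O(1)$, so $\mathbb E|S-S^*|\lesssim Z\sqrt{m(1+\omega)\mu}+Z^2$.

Finally, use $m/N\le2\varepsilon^2$ and $Z/\sqrt N\lesssim v_N$. The three bounds combine to give
$$\mathbb E|S/N-\mu Q(\omega)|\lesssim\sqrt{1+\omega}\,(\mu v_N+v_N^2).\qquad\square$$

## C Results for Expected Utilities

For two models, let $\eta=\sup_{|x|\le3}|g(x)-\tilde g(x)|$. This is always $O(1)$.

**Lemma 10.** *Suppose $a,a+b,\tilde a,\tilde a+\tilde b\in\mathbb D$ and $|b|,|\tilde b|\le1$. Suppose that $g(a)$, $g(a+b)$ and every $D_k$ in (1) are within $w$ of the corresponding quantities for $(\tilde p,\tilde a,\tilde b)$. With $\zeta=\min\{|g(a)|,|g(a+b)|\}$, we have $\eta|b|\zeta\lesssim w$.*

*Proof.* We may assume that $|b|\zeta>0$ and that $\xi=w/(|b|\zeta)$ is below a small absolute constant. For $k\ge1$, put
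$$z_k=\frac{D_k}{g(a)}=\frac{bp_k}{1+p_ka}.$$
Then $\|z\|_1\le2|b|$, $\|\tilde z\|_1\le2|\tilde b|$ and $\|z-\tilde z\|_\infty\lesssim\xi|b|$. For every complex $s$,
$$g(a+sb)=(g(a)+sD_0)\prod_{k\ge1}(1+sz_k).\tag{7}$$

*The sums of $z$ and $\tilde z$ agree.* Take $s=1$. By (4), the product in (7) has modulus in $[1/16,16]$, so $|g(a)+D_0|\ge\zeta/16$. The products for the two models therefore differ by $O(\xi|b|)$.

Again by (4), $\operatorname{Re}(1+z_k)\ge1/3$, and the imaginary part of $\sum_k\log(1+z_k)$ is at most $2.72<\pi$ in absolute value. The same holds for $\tilde z$. Thus the two sums of logarithms differ by $O(\xi|b|)$, and Lemma 9 gives
$$\Big|\sum_{k\ge1}(z_k-\tilde z_k)\Big|\lesssim\xi|b|.$$

*The maps agree after an affine change of variable.* Differentiating (7) at $s=0$ gives $bg'(a)=D_0+g(a)\sum_kz_k$. Hence $|bg'(a)-\tilde b\tilde g'(\tilde a)|\lesssim\xi|b|$. By Lemma 8, $\nu=\tilde b/b$ is bounded.

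For $|x|\le4$, take $s=(x-a)/b$. The sequences $sz$ and $s\tilde z$ are bounded in $\ell^1$, and they agree to within $O(\xi)$ both in sup norm and in sum. The first factors in (7) are bounded and also agree to within $O(\xi)$. Lemma 9 gives
$$g(x)=\tilde g(\beta+\nu x)+O(\xi),\qquad\text{where }\beta=\tilde a-\nu a.\tag{8}$$

*The change of variable is nearly the identity.* At $x=0$, (8) says $\tilde g(\beta)=1+O(\xi)$. Here $s=-a/b$, and for $k\ge1$,
$$1+sz_k=\frac1{1+p_ka},\qquad1+s\tilde z_k=\frac{1+\tilde p_k\beta}{1+\tilde p_k\tilde a}.$$
The first number has real part at least $1$, so the second has real part at least $1/2$. By Lemma 9,
$$\sum_{k\ge1}\log(1+\tilde p_k\beta)=\sum_{k\ge1}\log(1+\tilde p_k\tilde a)-\sum_{k\ge1}\log(1+p_ka)+O(\xi).$$
Using (4) and including $k=0$, we obtain
$$\Big|\sum_{k\ge0}\arg(1+\tilde p_k\beta)\Big|\le2.72+\pi+O(\xi)<2\pi-0.4.$$
This sum is $O(\xi)$ modulo $2\pi$, so it is $O(\xi)$. Its terms have a common sign, so each is $O(\xi)$. Consequently
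$$O(\xi)=\sum_{k\ge0}\log(1+\tilde p_k\beta)=\beta\int_0^1\sum_{k\ge0}\frac{\tilde p_k}{1+t\tilde p_k\beta}\,dt.$$
The denominators have bounded modulus and small argument, so the integral has real part at least $c$. Thus $\beta=O(\xi)$.

Cauchy's estimate applied to (8) at zero gives $1=\nu\tilde g'(\beta)+O(\xi)=\nu+O(\xi)$. Substituting into (8) proves $\eta\lesssim\xi$. $\square$

*Proof of Proposition 2.* Write $w=w_n$, which we may assume is small. The hypotheses of Lemma 10 hold at the probe with error $O(w)$. For the unmeasured lags $k>n$, this is because $|D_k|\le p_k\le d/n$ in either model.

By Lemma 8, we can fix $c_0$ so that $|b|\le|G_i-G_j|/4$ for the selected pair. Since $|G_j|\le|G_i|+O(w)$, we have $\zeta\ge|G_i|-|b|\ge|G_i|/2-O(w)$. Also $|b|\gtrsim|G_i-G_j|$. Lemma 10 and the selection rule now imply
$$\eta\,|G_i(\omega)|\,|G_i(\omega)-G_j(\omega)|\lesssim w\qquad\text{for all }i,j\in\mathcal A,\ \omega\in W.\tag{9}$$

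Let $\mathcal Y$ be the set of points $G_j(\omega)$ with $j\in\mathcal A$ and $\omega\in W$. Both $\varphi$ and $\tilde\varphi$ are analytic on the $\rho$-neighbourhood of $\mathcal Y$. There,
$$c|\tilde\varphi-\varphi|\le|\tilde g(\tilde\varphi)-\tilde g(\varphi)|=|g(\varphi)-\tilde g(\varphi)|\le\eta.$$

If $\mathcal Y$ contains a point of modulus at most $\rho/4$, put $\lambda=\tilde\varphi'(0)/\varphi'(0)$. Otherwise put $\lambda=1$. The zeros of $g$ and $\tilde g$ are real, so Lemma 8 shows that $\lambda$ is real and lies in $[c,1/c]$. Cauchy's estimate gives $|\lambda-1|\lesssim\eta$. Hence $f=\tilde\varphi-\lambda\varphi$ is $O(\eta)$ on the neighbourhood.

For $y,y'\in\mathcal Y$ with $|y|\ge|y'|$, we claim that
$$|f(y)-f(y')|\lesssim\eta\,|y|\,|y-y'|.$$
If $|y|\le\rho/4$, this follows from $f'(0)=0$ and Cauchy's estimate for $f''$. If $|y|>\rho/4$, use Cauchy's estimate for $f'$ when $|y-y'|\le\rho/2$, and the bound on $f$ otherwise.

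By (9), the right side is $O(w)$. Since $a_j=\varphi(G_j)$ and $\tilde a_j=\tilde\varphi(G_j)+O(w)$, we conclude that $(\tilde a_i-\tilde a_j)-\lambda(a_i-a_j)=O(w)$ on $W$. Now apply (3). $\square$

## D Results for Lipschitz Objectives

*Proof of Proposition 4.* Write $v=v_N$ and assume $\mu\ge\tilde\mu$. If $\mu\le v$, then $\|F-\tilde F\|_1\le\mu+\tilde\mu\le2v$.

Suppose $\mu>v$. The formula for $Q$ in (5) gives $|\tilde Q|\le|\tilde a|\le\sqrt{2\omega\mu}$. Combine the tolerances with the identity
$$\mu(Q-\tilde Q)=(\mu Q-\tilde\mu\tilde Q)-(\mu-\tilde\mu)\tilde Q.$$
This yields
$$|G(\omega)-\tilde G(\omega)|+|Q(\omega)-\tilde Q(\omega)|\lesssim\sqrt{1+\omega}\,v\tag{10}$$
on $W$. All four functions are $O(1)$-Lipschitz in $\omega$, so (10) holds throughout $[0,\pi T]$.

Fix $\omega$ in this interval and put $\xi=\sqrt{1+\omega}\,v$. We claim that
$$|a(\omega)-\tilde a(\omega)|\lesssim L^6\xi.\tag{11}$$
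Given the claim, (3) yields $\|F-\tilde F\|_1^2\lesssim L^{12}v^2\sum_{l\le T}l^{-1}+1/T\lesssim L^{13}v^2$, as required.

To prove (11), we may assume that $\xi$ is small. Let $\ell=\log(1/\xi)\lesssim L$, and let $\Gamma=G([0,\omega])$, a curve starting at $1$. If $\Gamma$ is a single point, then $a(\omega)=0$ and $\tilde a(\omega)=O(\xi)$ by Lemma 8. Assume it is not.

On the $\rho$-neighbourhood of $\Gamma$, define the bounded analytic functions
$$\psi=1+\varphi,\qquad\tilde\psi=1+\tilde\varphi,\qquad\chi=\tilde\psi'/\psi',\qquad f=\chi\psi-\tilde\psi.$$
They satisfy $\psi(1)=\chi(1)=1$ and $f'=\chi'\psi$. By (2), $G-Q=\psi(G)/\psi'(G)$, and likewise in the other model. Hence (10) gives
$$f=\tilde\psi'\Big(\frac\psi{\psi'}-\frac{\tilde\psi}{\tilde\psi'}\Big)=O(\xi)\qquad\text{on }\Gamma.$$

*Extending the bound off the curve.* Put $s=\min\{\rho,\operatorname{diam}\Gamma\}/2$ and $h=s/\ell^2$. Every point of $\Gamma$ is joined within $\Gamma$ to a point at distance $s$. Beurling's estimate gives $|f|\lesssim\xi^{1-4/\ell}\lesssim\xi$ within distance $4h$ of $\Gamma$. By Cauchy's estimate, $|\chi'\psi|\lesssim\xi/h$ within distance $3h$.

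*Dividing by $\psi$.* Let $y$ be within distance $h$ of $\Gamma$. If $s$ is below a small absolute constant, then $y$ is close to $1$ and $|\psi(y)|\ge1/2$. Otherwise $h\gtrsim\ell^{-2}$. Since $\psi$ is bi-Lipschitz, either $|\psi(y)|\gtrsim h$, or $|\psi|\gtrsim h$ on the circle of radius $h$ about $y$. Using the maximum principle in the last case, we obtain $|\chi'(y)|\lesssim\xi\ell^2/h$ in all cases.

*Integrating.* A maximal $h$-separated subset of $\Gamma$ containing $1$ has $O(s^2/h^2)$ points. Because $\Gamma$ is connected, joining pairs at distance at most $2h$ gives a connected graph. Each point of $\Gamma$ can therefore be reached from $1$ by a path of length $O(s^2/h)$ that stays within distance $h$ of $\Gamma$. It follows that $|\chi-1|\lesssim\xi\ell^2s^2/h^2=\xi\ell^6$ on $\Gamma$.

Thus $\tilde\psi-\psi=(\chi-1)\psi-f=O(\xi\ell^6)$ on $\Gamma$. Evaluating at $G(\omega)$ and using $\tilde G(\omega)=G(\omega)+O(\xi)$ proves (11). $\square$

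## E Proof of the Lower Bound

*Proof of Theorem 6.* For the term $\sqrt{KT}$, take an undelayed Bernoulli bandit and replace each reward by $1$ with probability $1-\alpha$. An arm with original mean $x$ then has $\mathrm{CVaR}_\alpha=x$. The $\Omega(\sqrt{KT})$ lower bound for Bernoulli bandits with $T\ge K$ (Auer et al., 2002, Theorem 5.1) applies.

For the other term, we first construct two instances with integer rewards and then rescale them.

**Construction.** Fix $\max\{1/2,1-\alpha\}<\theta<1$ and put $q=(1-\alpha)/\theta$. Let $V$ be the geometric distribution with mass $(1-\theta)\theta^{x-1}$ at $x\ge1$, and let $\delta_0$ be the point mass at zero. Define
$$B=(1-q)\delta_0+qV,\qquad E=(\delta_0-B)*(\delta_0-B).$$
As distribution functions, $B(0)<B(1)=\alpha<B(2)$, while $E(0)=q^2$ and $E(1)=q^2(2\theta-1)>0$. For a small constant $c_1>0$, put
$$\varepsilon=c_1(d/T)^\gamma,\qquad m=\lfloor d\varepsilon^{-1/r}\rfloor,\qquad\delta=\varepsilon E(1)/4.$$
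Let the distribution functions $F_1,F_2$ on the integers agree with $B$, except that
$$F_1(1)=\alpha-\delta,\qquad F_2(0)=B(0)+\delta,\qquad F_2(1)=\alpha-3\delta.$$
All further arms are copies of arm 1.

- In instance I, arm $j$ has distribution $F_j$. The delay is zero with probability $1-\varepsilon$ and is otherwise uniform on $\{1,\dots,m\}$.
- In instance II, arm $j$ has distribution $F_j+\varepsilon E$, and the delay is zero.

For small $c_1$ these are probability distributions, and $F_j+\varepsilon E$ has mass at least $c\theta^x$ at each $x\ge0$. Both instances satisfy Assumptions 1 and 2.

**The observations are nearly indistinguishable.** For signed measures, use the norm $\|P\|=\sum_x|P(\{x\})|\theta^{-x/2}$. It is submultiplicative under convolution, and $\|V\|<\infty$. For every distribution $P$, bounding relative entropy by $\chi^2$ divergence gives
$$\mathrm{KL}(P,\,F_j+\varepsilon E)\lesssim\|P-F_j-\varepsilon E\|^2.\tag{12}$$

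In instance I, let $\mathcal H_{t-1}$ contain the player's randomness and the origin, value and arrival time of every nonzero reward received before round $t$. It determines $J_1,\dots,J_t$. Call a play $s<t$ *open* if no nonzero reward from it has arrived. The likelihood factorizes over plays, so the open plays are independent given $\mathcal H_{t-1}$.

Let $q_s=q+O(\varepsilon)$ be the probability that arm $J_s$ gives a nonzero reward. An open play with $s\ge t-m$ delivers one in round $t$ with conditional probability
$$\frac{q_s\varepsilon/m}{1-q_s+q_s\mathbb P(\tau\ge t-s)}=\frac\varepsilon m\Big(\frac q{1-q}+O(\varepsilon)\Big).$$
The distribution of its value is within $O(\varepsilon)$ of $V$. Let $h_t=O(\varepsilon)$ be the sum of these probabilities. The current play contributes the distribution $(1-\varepsilon)F_{J_t}+\varepsilon\delta_0$. Expanding the convolution, the conditional distribution of $X_t$ is
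$$P_t=F_{J_t}+\varepsilon(\delta_0-B)+h_t\,B*(V-\delta_0)+O(\varepsilon^2).$$
Since $q(V-\delta_0)=B-\delta_0$, it follows that
$$\|P_t-F_{J_t}-\varepsilon E\|\lesssim|h_t-\varepsilon q|+\varepsilon^2.\tag{13}$$

Every play with $R_s=0$ is open, and every other open play has $\tau_s>0$. Given the earlier plays, $\mathbb I\{R_s=0\}$ has mean $1-q+O(\varepsilon)$. For $t>m$, orthogonality of martingale differences therefore shows that the open fraction of the last $m$ plays is $1-q+O(m^{-1/2}+\varepsilon)$ in $L^2$. Hence
$$\mathbb E(h_t-\varepsilon q)^2\lesssim\varepsilon^2/m+\varepsilon^4.$$
For $t\le m$ we use the bound $O(\varepsilon^2)$.

In instance II, the conditional distribution of $X_t$ is exactly $F_{J_t}+\varepsilon E$. The chain rule and convexity of relative entropy, together with (12) and (13), bound the divergence between the observed histories by
$$O\big(T\varepsilon^2/m+T\varepsilon^4+m\varepsilon^2\big).$$
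Here $T\varepsilon^2/m\le2c_1^2$. Since $T\ge d^4$ and $\gamma\ge1/3$, we also have $T\varepsilon^4\le c_1^4$ and $m\varepsilon^2\le d\varepsilon\le c_1$. For small $c_1$, Pinsker's inequality makes the total variation distance at most $1/4$, for every algorithm.

**The optimal arms differ.** Replace each integer reward $x$ by $\min\{x,M\}/M$, where the integer $M\ge3$ is a sufficiently large multiple of $\log T$, rounded up. In either instance, the probability that some reward is truncated is $O(T\theta^{M/2})\le1/8$. The histories in the resulting $[0,1]$-valued instances are therefore within $1/2$ in total variation.

For each integer distribution $F$ above, the rescaled distribution has
$$\mathrm{CVaR}_\alpha=\frac{\alpha-F(0)+(\alpha-F(1))_+}{\alpha M}.$$
In instance I, arm 2 is better than every other arm by $\Delta=\delta/(\alpha M)$. In instance II, the distribution functions at $1$ equal $\alpha+3\delta$ and $\alpha+\delta$, so arm 2 is worse than every other arm by $\Delta$.

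Let $N_2$ be the number of plays of arm 2. The two expected regrets sum to
$$\Delta\big(T-\mathbb E_{\mathrm I}[N_2]+\mathbb E_{\mathrm{II}}[N_2]\big)\ge\frac{\Delta T}2\gtrsim\frac{d^\gamma T^{1-\gamma}}{\log T}.$$
Taking the larger of the two lower bounds completes the proof. $\square$
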